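# How Many Tasks Can Concept Removal Preserve?

Claude

*Autonomous unpublished manuscript*

## Abstract

SPLINCE removes a concept from an embedding and leaves the covariance with task labels unchanged. It exists only if the concept's covariance lies outside the span of the tasks' covariances. Two tasks can violate this condition, and $d$ generic tasks in dimension $d$ always do. We ask how many tasks a nonlinear eraser can preserve, and at what distortion. For a concept defined by a linear threshold, any finite number can be preserved, provided that each task separately makes a positive angle with the concept. For Gaussian embeddings we find the worst-case distortion for $m$ tasks exactly. It grows as $\sqrt m$, independently of the dimension. If the tasks are also linear thresholds, it drops to order $\sqrt{\log m}$, which is optimal. At the same leading-order cost, the concept can be hidden asymptotically from every classifier.

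## 1 Introduction

Concept-removal methods edit the embeddings of a neural network so that an unwanted attribute can no longer be predicted. LEACE (Belrose et al., 2023) is the smallest affine edit that makes the embeddings uncorrelated with the attribute. SPLINCE (Holstege et al., 2025) adds the requirement that their covariance with the task labels stays fixed.

One embedding usually serves many tasks. A language model may represent more features than it has dimensions (Elhage et al., 2022), and we might wish to remove one feature and preserve all others. No affine map can do so. Once the task covariances span the embedding space, a linear map that fixes them is the identity.

We show that this obstruction comes from linearity, and we quantify the cost of overcoming it. We keep both constraints of SPLINCE and its least-squares objective, but allow any function of the embedding. Suppose the embedding is Gaussian, the concept is a linear threshold, and each task direction has absolute cosine at most $\rho$ with the concept direction. The worst-case distortion, as a multiple of that of LEACE, is then as follows.

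| Eraser | Tasks | Worst-case distortion |
|---|---|---|
| Affine | one | $1/(1-\rho^2)$ |
| Affine | two or more | no eraser need exist |
| Arbitrary | $m$ arbitrary tasks | order $\sqrt{m}$, with an exact formula |
| Arbitrary | $m$ linear thresholds | order $\sqrt{1+\log m/\log(1/\rho)}$ |

We assume nothing about how the tasks relate to each other. They may be nearly identical, linearly dependent, or arbitrarily rare.

## 2 Related work

**Covariance-preserving concept removal**: Holstege et al. (2025) solve the affine problem under the span condition above. Samanta et al. (2026) note that a linear map which fixes one direction and annihilates another, at cosine $\rho$, has norm at least $(1-\rho^2)^{-1/2}$. He et al. (2026) show that preserving a correlated task forces leakage of the concept within the task classes.

**Nonlinear concept removal**: nonlinear erasers have been developed to defeat nonlinear adversaries (Chowdhury et al., 2025; Akbari et al., 2026; Simai et al., 2026). We use nonlinearity to satisfy more covariance constraints. We know of no earlier bound on the distortion in terms of their number.

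**Approximation by ridge functions**: our problem reduces to bounding the distance from one ridge function to the span of others. It is classical that such sums are annihilated by products of directional derivatives (Diaconis and Shahshahani, 1984), and that finitely many projections miss high frequencies (Logan, 1975). Related quantitative bounds assume random directions (Ghorbani et al., 2021) or pairwise separated ones (Oymak and Soltanolkotabi, 2020), or have dimension-dependent constants, as in local nondeterminism (Pitt, 1978). Our bounds have none of these restrictions.

**Techniques we borrow**: Lemma 2 is inspired by unambiguous discrimination of quantum states from several copies (Chefles, 2001; see Pérez-Guijarro et al., 2025, for sequential schemes). Lemma 3 uses the Gaussian rotation of Maurey and Pisier (Pisier, 1986) and the idea of projecting a finite set to a random line (Matoušek, 1990). The lower bound in Theorem 2 uses Maurey's sampling argument, as in Barron (1993).

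## 3 Theory

Let $x\in\mathbb R^d$ be an embedding, $z$ a scalar concept, and $y=(y_1,\dots,y_m)$ the task labels, all square-integrable. Assume $\Sigma_{x,z}=\mathrm{Cov}(x,z)\ne0$. An *eraser* is a square-integrable function $r\in\mathbb R^d$ of $x$ and, possibly, of independent noise. It does not observe the labels. It is *admissible* if it meets the two constraints of SPLINCE,

$$\mathrm{Cov}(r,z)=0,\qquad \mathrm{Cov}(r,y)=\mathrm{Cov}(x,y).\tag{1}$$

Its distortion is $\mathbb E\|r-x\|_M^2$, for a positive definite matrix $M$. For scalar random variables, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$.

We consider concepts with $\mathbb E[z\mid x]=g(u^\top x)$, where $u$ is a unit vector. A *threshold concept* is $z=\mathbf 1\{u^\top x>\tau\}$. Task $j$ has *overlap at most $\rho_j$* if $\mathbb E[y_j\mid x]$ is a function of $P_jx$, for an orthogonal projector $P_j$ with $\|P_ju\|\le\rho_j$. For example, a task that depends on one unit direction $v_j$ has overlap at most $|u^\top v_j|$.

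### 3.1 SPLINCE without linearity

Let $\mathcal Y$ be the span of $1$ and the variables $\mathbb E[y_j\mid x]$, and let $\Pi_{\mathcal Y}$ be the orthogonal projection onto it. Define

$$e=\mathbb E[z\mid x]-\Pi_{\mathcal Y}\mathbb E[z\mid x],\qquad \delta=\|e\|^2 .$$

**Proposition 1.**

(a) *An admissible eraser exists if and only if $\delta>0$. In that case $r^\star=x-\Sigma_{x,z}\,e/\delta$ minimizes the distortion for every $M$, and the minimum is $\|\Sigma_{x,z}\|_M^2/\delta$.*

(b) *Let $z$ be a threshold concept. Suppose $x$ has a density that is positive on some ball centered on the hyperplane $u^\top x=\tau$. If every task has overlap less than $1$, then $\delta>0$, however large $m$ is.*

Appendix A.1 contains the proof. Part (a) is the projection argument behind LEACE and SPLINCE, with conditional expectations in place of linear regressions. The substantive question is how small $\delta$ can be.

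From here on $x\sim\mathcal N(0,I_d)$ with $d\ge2$. Any nondegenerate Gaussian reduces to this case by whitening. Let $\varphi$ be the standard normal density and $h_n$ the orthonormal Hermite polynomials. Write $g=\sum_n a_nh_n$, so that $\Sigma_{x,z}=a_1u$. LEACE subtracts $uu^\top x$ and has distortion $\|u\|_M^2$. We call the ratio of the optimal distortion to this value the *price*,

$$D=a_1^2/\delta .$$

It does not depend on $M$. For a single task whose covariance with $x$ has cosine $\rho$ with $u$, the corresponding ratio for SPLINCE is $1/(1-\rho^2)$.

### 3.2 The exact price of preserving arbitrary tasks

**Theorem 1.**

(a) *Let the tasks have overlaps at most $\rho_1,\dots,\rho_m<1$. Let $N_j$ be independent geometric variables on $\{1,2,\dots\}$ with success probabilities $1-\rho_j^2$. Then*

$$\delta\ \ge\ \sum_{n\ge1}a_n^2\,\Pr(N_1+\dots+N_m\le n).$$

(b) *Let $0<\rho<1$ and $K(s)=\sum_{n\ge1}a_n^2s^n$. In every dimension $d\ge2$, the infimum of $\delta$ over all families of $m$ tasks with overlap at most $\rho$ equals*

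$$\sum_{n\ge1}a_n^2\,\Pr\big(\mathrm{Bin}(n,1-\rho^2)\ge m\big)=K(1)-\sum_{i=0}^{m-1}\frac{K^{(i)}(\rho^2)}{i!}(1-\rho^2)^i.\tag{2}$$

*The infimum is approached by binary tasks that each depend on one direction.*

(c) *For a threshold concept, there is a constant $C_\tau$ such that*

$$D\le C_\tau\Big(\sum_{j=1}^m\frac1{1-\rho_j^2}\Big)^{1/2}.$$

*As $m\to\infty$ with $\rho$ fixed, the worst-case price in (b) is $(1+o(1))\,\pi\varphi(\tau)\sqrt{m/(1-\rho^2)}$.*

We prove this in Appendix A.2. By (c), preserving all tasks together costs at most a constant times the square root of the sum of their separate SPLINCE prices.

Formula (2) also shows where the extra freedom comes from. The worst-case price is finite exactly when $g$ is not a polynomial of degree less than $m$. An affine eraser can use only the degree-one part of the concept, which two tasks can imitate. A threshold concept has components of arbitrarily high degree, and $m$ tasks can imitate them only up to degree about $m/(1-\rho^2)$.

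### 3.3 Preserving linearly encoded tasks

The extremal tasks in Theorem 1 have specially chosen link functions. Now suppose that the tasks are encoded in the same way as the concept. A *threshold task* is $y_j=\mathbf 1\{v_j^\top x>b_j\}$, with $v_j$ a unit vector and $b_j\in\mathbb R$ arbitrary.

**Theorem 2.** *Fix a threshold $\tau$ for the concept and a number $\rho_0<1$. For $0<\rho\le\rho_0$, let $D(m,\rho)$ be the supremum of the price over all dimensions and all families of $m$ threshold tasks with $|u^\top v_j|\le\rho$. Put $L=\log m/\log(1/\rho)$. Then*

$$c\sqrt{1+L}\ \le\ D(m,\rho)\ \le\ C\sqrt{1+L},$$

*where $c,C>0$ depend only on $\tau$ and $\rho_0$. As $L\to\infty$,*

$$\frac1{\sqrt2}-o(1)\ \le\ \frac{D(m,\rho)}{\pi\varphi(\tau)\sqrt L}\ \le\ 1+o(1).$$

*The lower bounds hold in each dimension $d\ge2+L^3/\rho^4$.*

The proof is in Appendix A.3. Each task is almost uncorrelated with the high-degree part of the concept. This alone does not suffice, because nearly identical tasks can be combined with enormous coefficients. The main step is a dimension-free inequality (Lemma 3) which shows that the jumps of threshold functions limit such cancellation.

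### 3.4 Is the concept hidden from nonlinear classifiers?

For binary $z$, the first constraint in (1) only equalizes two class means. A nonlinear map could satisfy it and still leave the concept easy to read. This can be prevented without changing the leading term of either upper bound.

**Theorem 3.** *Fix a threshold concept and $0<\rho<1$, and let $m\to\infty$. Every family of $m$ tasks with overlap at most $\rho$ has an admissible randomized eraser $r$ with two properties.*

1. *The laws of $r$ given $z=0$ and given $z=1$ are at total variation distance $o(1)$.*
2. *Its distortion relative to LEACE is at most $(1+o(1))\,\pi\varphi(\tau)\sqrt{m/(1-\rho^2)}$. For threshold tasks it is at most $(1+o(1))\,\pi\varphi(\tau)\sqrt L$.*

*The $o(1)$ terms are uniform in the dimension and in the family.*

The proof is in Appendix A.4. The edit is large only near the concept's decision boundary, so its mean absolute size is much smaller than its root mean square. Noise of an intermediate size masks the concept at negligible cost.

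## 4 Worked examples

**Two tasks in the plane**: let $z=\mathbf 1\{x_1>0\}$ and $y_\pm=\mathbf 1\{x_1\pm x_2>0\}$. The task covariances span $\mathbb R^2$, so SPLINCE does not exist. The residual in Proposition 1 is $e=\frac12\mathrm{sign}(x_1)\mathbf 1\{|x_1|<|x_2|\}$, and $\delta=1/8$. The optimal eraser is therefore

$$r^\star=\Big(x_1-\sqrt{8/\pi}\;\mathrm{sign}(x_1)\,\mathbf 1\{|x_1|<|x_2|\},\ \ x_2\Big).$$

It edits only the points on which the two tasks disagree, at price $4/\pi\approx1.27$.

**Arbitrary tasks at 45 degrees**: for $\tau=0$ we have $K(s)=\arcsin(s)/(2\pi)$. With $\rho^2=1/2$, formula (2) gives worst-case prices $0.95$, $2.13$, $2.68$ and $3.23$ for $m=1,2,3,4$. For large $m$ the price is asymptotic to $\sqrt{\pi m}$.

**Features in superposition**: suppose there are $d^A$ threshold features, each with overlap at most $d^{-B}$ with the concept, for fixed $A,B>0$. Then $L\le A/B$. All features can be preserved exactly at a price that stays bounded as $d$ grows.

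## 5 Discussion and Limitations

Our results concern population quantities, and we report no experiments. Apart from Proposition 1, they assume Gaussian embeddings. The square-root rates also require a sharp concept boundary. For a probit concept the $a_n$ decay geometrically, and (2) shows that the worst-case price is exponential in $m$. Theorem 2 leaves a factor $\sqrt2$ open in the leading constant.

Exact covariance preservation does not by itself guarantee accuracy. Jointly with the labels, the eraser of Theorem 3 is close in total variation to LEACE followed by independent noise. It preserves all $m$ covariances, yet no classifier built on it is more than $o(1)$ more accurate than the best classifier built on LEACE. The conditional leakage found by He et al. (2026) follows from (1), so it applies to our erasers too.

## 6 Conclusion

The dimension of an embedding limits the number of tasks that an affine eraser can preserve. Nonlinear erasers of a threshold concept have no such limit. For Gaussian embeddings, their worst-case price is of order $\sqrt m$ for arbitrary tasks and $\sqrt{\log m}$ for linear thresholds. Estimating these erasers from finite samples, and extending the rates beyond Gaussian embeddings, remain open.

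## A Proofs of theorems

Throughout, $G$ is a standard normal variable. We use the following standard facts (Janson, 1997; Szegő, 1975).

- **(H1)** The $n$-th Wiener chaos of $x$ is isometric to the space of symmetric $n$-tensors. For unit $v$, the variable $h_n(v^\top x)$ corresponds to $v^{\otimes n}$. If $P$ is an orthogonal projector, a function of $Px$ has its $n$-th component in $(\operatorname{range}P)^{\otimes n}$.
- **(H2)** $h_n'=\sqrt n\,h_{n-1}$, $\;(\varphi h_{n-1})'=-\sqrt n\,\varphi h_n$, and $s\,h_n(s)=\sqrt{n+1}\,h_{n+1}(s)+\sqrt n\,h_{n-1}(s)$.
- **(H3)** For fixed $s$, $\;h_n(s)=(2/(\pi n))^{1/4}e^{s^2/4}\big(\cos(s\sqrt n-n\pi/2)+o(1)\big)$ (Szegő, §8.22).
- **(H4)** For $0<\theta<1$, Mehler's formula gives $\sum_n\theta^nh_n(s)^2=(1-\theta^2)^{-1/2}e^{\theta s^2/(1+\theta)}$.

We write

$$g_n=\sum_{k\ge n}a_kh_k,\qquad R_n=g_n(u^\top x),\qquad T(n)=\|R_n\|^2=\sum_{k\ge n}a_k^2 .$$

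### A.1 Proof of proposition 1

(a) Put $\Delta=x-r$. Since $\Delta$ depends only on $x$ and independent noise, (1) says that $\mathrm{Cov}(\Delta,\mathbb E[z\mid x])=\Sigma_{x,z}$ and that $\Delta$ is uncorrelated with $\mathcal Y$. As $\mathbb Ee=0$, this gives $\mathbb E[\Delta e]=\Sigma_{x,z}$, which forces $\delta>0$. Moreover, $\Delta$ equals $\Sigma_{x,z}e/\delta$ plus a vector whose coordinates are orthogonal to $e$. That second vector can only add distortion, and the first alone satisfies the constraints.

(b) If $\delta=0$, then $\mathbf 1\{u^\top x>\tau\}=\sum_jf_j(P_jx)$ for some functions $f_j$, Lebesgue-almost everywhere on the ball. Let $w_j$ be the multiple of $(I-P_j)u$ with $u^\top w_j=\eta$, for a small $\eta>0$. Take successive forward differences along $w_1,\dots,w_m$. The right side becomes zero. The left side becomes $1$ on the slab $\tau-m\eta<u^\top x\le\tau-(m-1)\eta$. For small $\eta$ this is a contradiction near the center of the ball. ∎

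### A.2 Proof of theorem 1

**Lemma 1.** *For a threshold concept, $a_n=\varphi(\tau)h_{n-1}(\tau)/\sqrt n$ for $n\ge1$. Moreover,*

$$T(n)\sim\frac{\varphi(\tau)}{\pi\sqrt n},\qquad \mathbb E|R_n|=o(n^{-1/4}).$$

*In particular, $a_1^2/T(n)\sim\pi\varphi(\tau)\sqrt n$.*

*Proof.* The formula for $a_n$ follows from (H2). By (H3), $a_n^2+a_{n+1}^2\sim\varphi(\tau)n^{-3/2}/\pi$. Summing gives the estimate for $T(n)$.

By (H2), the $k$-th Hermite coefficient of $(s-\tau)g(s)=(s-\tau)_+$ is $a_{k-1}/\sqrt k$. The three-term recurrence then gives

$$(s-\tau)g_n=\sqrt n\,(a_nh_{n-1}-a_{n-1}h_n)+\sum_{k\ge n}\frac{a_{k-1}}{\sqrt k}h_k .$$

The last sum has norm at most $n^{-1/2}$, and $\sqrt n\,a_n=O(n^{-1/4})$. The $h_n$ tend to zero pointwise and are bounded in $L^2$, so $\mathbb E|h_n(G)|\to0$. Hence $\mathbb E|(G-\tau)g_n(G)|=o(n^{-1/4})$. Splitting at $|G-\tau|=\eta$ and using Cauchy–Schwarz,

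$$\mathbb E|R_n|\le\sqrt{\eta\,T(n)}+o(n^{-1/4})/\eta .$$

Let $n\to\infty$ and then $\eta\to0$. ∎

**Lemma 2.** *Let $V_j=\operatorname{range}P_j$. The squared distance from $u^{\otimes n}$ to $V_1^{\otimes n}+\dots+V_m^{\otimes n}$ is at least $\Pr(N_1+\dots+N_m\le n)$.*

*Proof.* Put $Q_j=I-P_j$. For each tuple $k=(k_1,\dots,k_m)$ of positive integers with sum $|k|\le n$, define the orthogonal projector

$$\Gamma_k=\big(P_1^{\otimes(k_1-1)}\otimes Q_1\big)\otimes\dots\otimes\big(P_m^{\otimes(k_m-1)}\otimes Q_m\big)\otimes I^{\otimes(n-|k|)}.$$

Suppose $k$ and $k'$ first differ at index $j$, with $k_j<k_j'$. In position $k_1+\dots+k_j$, the factor of $\Gamma_k$ is $Q_j$ and that of $\Gamma_{k'}$ is $P_j$. Thus $\Gamma_k\Gamma_{k'}=0$, and $\Gamma=\sum_k\Gamma_k$ is an orthogonal projector.

Each $\Gamma_k$ contains a factor $Q_j$ for every $j$, so $\Gamma$ annihilates every $V_j^{\otimes n}$. The squared distance is therefore at least

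$$\|\Gamma u^{\otimes n}\|^2=\sum_{|k|\le n}\ \prod_{j=1}^m\|P_ju\|^{2(k_j-1)}\big(1-\|P_ju\|^2\big).$$

This is the probability that independent geometric variables, with success probabilities $1-\|P_ju\|^2\ge1-\rho_j^2$, have sum at most $n$. ∎

**Part (a).** By (H1), the $n$-th component of any element of $\mathcal Y$ lies in $\sum_jV_j^{\otimes n}$. That of $g(u^\top x)$ is $a_nu^{\otimes n}$. Apply Lemma 2 and sum over $n$. This argument applies to every square-integrable $g$.

**Part (b).** When all $\rho_j=\rho$, the probability in (a) is $\Pr(\mathrm{Bin}(n,1-\rho^2)\ge m)$. This gives the lower bound on $\delta$. The two sides of (2) agree by termwise differentiation of $K$.

For the converse, put $\bar\rho=\sqrt{1-\rho^2}$ and write $u=\rho v+\bar\rho w$ with $v,w$ orthonormal. Let $v_j$ be the unit vector in the direction of $v-j\eta w$. For small $\eta>0$ we have $|u^\top v_j|\le\rho$ for all $j\le m$. Expand

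$$(v+sw)^{\otimes n}=\sum_is^iS_i .$$

The tensors $S_i$ are orthogonal, $\|S_i\|^2=\binom ni$, and $u^{\otimes n}=\sum_i\rho^{n-i}\bar\rho^{\,i}S_i$. For $i<m$, the divided difference of this polynomial at the nodes $-\eta,\dots,-(i+1)\eta$ lies in $\mathrm{span}_j\,v_j^{\otimes n}$. It converges to $S_i$ as $\eta\to0$. Therefore

$$\limsup_{\eta\to0}\ \mathrm{dist}^2\big(u^{\otimes n},\mathrm{span}_j\,v_j^{\otimes n}\big)\le\Pr\big(\mathrm{Bin}(n,1-\rho^2)\ge m\big).$$

Multiply by $a_n^2$ and sum, using dominated convergence. For any $\varepsilon>0$ and small $\eta$, some sum $\sum_jf_j(v_j^\top x)$ has squared distance from $g(u^\top x)$ at most the value (2) plus $\varepsilon$. By density we may take the $f_j$ bounded. Let $y_j$ be binary with $\mathbb E[y_j\mid x]=\frac12+c\,f_j(v_j^\top x)$, for a small $c>0$. Then the sum belongs to $\mathcal Y$.

**Part (c).** Let $S=\sum_jN_j$, so that $\mathbb ES=\sum_j(1-\rho_j^2)^{-1}$. The bound in (a) equals $\mathbb E\,T(S)$. Lemma 1 gives $T(n)\ge c_\tau/\sqrt n$ for all $n\ge1$, so Jensen's inequality gives $\delta\ge c_\tau/\sqrt{\mathbb ES}$.

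For equal overlaps, $S/\mathbb ES\to1$ in probability as $m\to\infty$. Since $S\ge m$, the variables $\sqrt{\mathbb ES}\,T(S)$ are uniformly bounded. Their mean therefore tends to $\varphi(\tau)/\pi$. With (b) and $a_1=\varphi(\tau)$, this gives the asymptotic price. ∎

### A.3 Proof of theorem 2

Let $\mu(b)=\mathbb E(|G|-|b|)_+$.

**Lemma 3.** *Let $0<\kappa<1/4$ and $0<\varepsilon<1$. Let $(v_j,b_j)$, $j\le m$, define distinct hyperplanes with unit normals. Suppose the numbers $\lambda_j$ satisfy $|\lambda_i|\le\Lambda e^{\kappa b_i^2}$. Suppose also that, for either choice of sign,*

$$|\lambda_i\pm\lambda_j|\le\Lambda e^{\kappa b_i^2}\big(\|v_i\pm v_j\|+|b_i\pm b_j|\big)$$

*whenever the bracket is at most $1$. Then every $F=c_0+\sum_jc_j\mathbf 1\{v_j^\top x>b_j\}$ satisfies*

$$\Big|\sum_jc_j\lambda_j\mu(b_j)\Big|\le C_{\kappa,\varepsilon}\,\Lambda\,m^{1+\varepsilon}\,\|F\| .$$

*Proof.* We may take $\Lambda=1$. Put $p=1/(1+\varepsilon)$.

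**Step 1: Restriction to a random half-circle.** Let $X,X'$ be independent standard Gaussian vectors. Each point $x(\alpha)=X\cos\alpha+X'\sin\alpha$, for $0\le\alpha\le\pi$, is standard Gaussian. Define

$$A_j=v_j^\top X,\qquad B_j=v_j^\top X',\qquad \ell_j(\alpha)=A_j\cos\alpha+B_j\sin\alpha-b_j .$$

Call $j$ *active* if $|A_j|>|b_j|$. Then $\ell_j(0)$ and $\ell_j(\pi)$ have opposite signs. Since $\ell_j$ has at most two zeros on the full circle, it has exactly one zero $\alpha_j\in(0,\pi)$. The $j$-th indicator jumps there by $-\mathrm{sign}(A_j)$. Put

$$s_j=\lambda_j\,\mathrm{sign}(A_j)\,(|A_j|-|b_j|)_+ ,$$

which is zero for inactive $j$.

Let $f$ be the piecewise linear function on $[0,\pi]$ that vanishes at both endpoints and equals $s_j$ at each zero of $\ell_j$. Step 2 shows that $\ell_j(\alpha_i)\ne0$ almost surely for active $i\ne j$, so $f$ is well defined. Integration by parts gives

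$$\int_0^\pi F(x(\alpha))\,f'(\alpha)\,d\alpha=\sum_jc_j\lambda_j(|A_j|-|b_j|)_+ .\tag{3}$$

The right side does not depend on $X'$. Its mean is the sum we want to bound.

The energy $J=\int_0^\pi f'^2$ is the sum, over intervals between adjacent nodes, of the squared increment divided by the length. Charge each interval to an endpoint where $|f|$ is largest. Nonzero charges go to active indices, and each index is charged at most twice. The distance from $\alpha_i$ to $\{0,\pi\}$ is at least $\sin\alpha_i$. Its distance to any zero of $\ell_j$ is at least $|\ell_j(\alpha_i)|/(|A_j|+|B_j|)$. Hence $J\le2\sum_{i,j}J_{ij}$, where for active $i$

$$J_{ii}=\frac{s_i^2}{\sin\alpha_i},\qquad J_{ij}=\mathbf 1\{|s_j|\le|s_i|\}\,\frac{(s_i-s_j)^2(|A_j|+|B_j|)}{|\ell_j(\alpha_i)|}\quad(j\ne i),$$

and $J_{ij}=0$ for inactive $i$.

**Step 2: A uniform bound for each pair.** We claim that

$$\mathbb E_X\big[(\mathbb E_{X'}J_{ij}^p)^{1/p}\big]\le C_{\kappa,\varepsilon}.\tag{4}$$

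Let $i$ be active. From $\ell_i(\alpha_i)=0$ and $|\cos\alpha_i|\ge1-\sin\alpha_i$ we get $|A_i|-|b_i|\le(|A_i|+|B_i|)\sin\alpha_i$. Thus

$$|s_i|\le e^{\kappa b_i^2}(|A_i|+|B_i|)\sin\alpha_i .\tag{5}$$

Since $|b_i|<|A_i|$, this gives $J_{ii}\le e^{2\kappa A_i^2}(|A_i|+|B_i|)^2$. As $2\kappa<1/2$, the claim follows for $j=i$.

Now let $j\ne i$. Negating $(v_j,b_j,\lambda_j)$ does not change $J_{ij}$, so assume $t=v_i^\top v_j\ge0$. Write $v_j=tv_i+qw$, with $q=\sqrt{1-t^2}$ and $w$ a unit vector orthogonal to $v_i$. Put

$$A=w^\top X,\quad B=w^\top X',\quad W=1+|A_i|+|B_i|+|A|,\quad \eta=\|v_i-v_j\|+|b_i-b_j|>0 .$$

We first bound the numerator of $J_{ij}$, on the event $|s_j|\le|s_i|$. The map $(a,b)\mapsto\mathrm{sign}(a)(|a|-|b|)_+$ is $1$-Lipschitz in each argument, and $|A_i-A_j|\le W\|v_i-v_j\|$. If $\eta\le1$, the hypotheses give $|\lambda_j|\le2e^{\kappa b_i^2}$ and hence

$$|s_i-s_j|\le3e^{\kappa b_i^2}W\eta .$$

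If $\eta>1$, the same bound follows from $|s_i-s_j|\le2|s_i|$. Multiplying it by $|s_i-s_j|\le2|s_i|$ and using (5),

$$(s_i-s_j)^2\le6e^{2\kappa b_i^2}W^2\eta\sin\alpha_i .$$

Also, $|A_j|+|B_j|\le W(1+|B|)$.

For the denominator, we have $\ell_j(\alpha_i)=\beta+\gamma B$, where

$$\beta=tb_i-b_j+qA\cos\alpha_i,\qquad \gamma=q\sin\alpha_i .$$

Since $1-t\le q$, we get $\|v_i-v_j\|\le2q$ and $|b_i-b_j|\le|\beta|+qW$. Therefore $\eta\sin\alpha_i\le3W(|\beta|+\gamma)$. In particular $|\beta|+\gamma>0$. Combining the bounds,

$$J_{ij}\le18\,e^{2\kappa A_i^2}\,W^4\cdot\frac{(1+|B|)(|\beta|+\gamma)}{|\beta+\gamma B|}.$$

The variable $B$ is standard normal and independent of $(X,B_i)$, which determine $\beta$, $\gamma$ and $W$. So the denominator is nonzero almost surely. The last fraction equals $1+|B|$ if $\gamma=0$. Otherwise it is at most $(1+|B|)^2(1+|B+\beta/\gamma|^{-1})$. Since $p<1$, its $p$-th moment is bounded uniformly in $\beta$ and $\gamma$. Averaging over $B$ and then $B_i$ gives

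$$(\mathbb E_{X'}J_{ij}^p)^{1/p}\le C\,e^{2\kappa A_i^2}(1+|A_i|+|A|)^4 .$$

This proves (4).

**Step 3: Choosing the half-circle.** Put $H(X)=(\mathbb E_{X'}J^p)^{1/p}$. Subadditivity of $s\mapsto s^p$ and convexity of $s\mapsto s^{1/p}$ give

$$H\le2\,(m^2)^{1/p-1}\sum_{i,j}(\mathbb E_{X'}J_{ij}^p)^{1/p}.$$

By (4), $\mathbb EH\le Cm^{2+2\varepsilon}$. Put also $U(X)=\mathbb E_{X'}\int_0^\pi F(x(\alpha))^2d\alpha$, so that $\mathbb EU=\pi\|F\|^2$.

By Markov's inequality, for almost every $X$ there is an $X'$ for which (3) holds, $J\le3^{1/p}H$, and $\int_0^\pi F(x(\alpha))^2d\alpha\le3U$. Cauchy–Schwarz then bounds the absolute value of the right side of (3) by $C\sqrt{UH}$. Average over $X$ and apply Cauchy–Schwarz again. ∎

**Upper bound.** Discarding repeated hyperplanes does not change $\mathcal Y$. Fix $0<\varepsilon<1/2$ and let $n\ge2$. For unit $v$ and $t=u^\top v$, (H1) and the coefficient formula in Lemma 1 give

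$$\big\langle R_n,\mathbf 1\{v^\top x>b\}\big\rangle=\lambda(t,b)\,\mu(b),\qquad \lambda(t,b)=\frac{\varphi(b)}{\mu(b)}\sum_{k\ge n}\frac{a_kt^kh_{k-1}(b)}{\sqrt k}.$$

Note that $\lambda(-t,-b)=-\lambda(t,b)$. We bound $\lambda$ and its first derivatives on the strip $|t|\le\rho$.

The ratio $\mu(b)/\varphi(b)=2\int_0^\infty se^{-|b|s-s^2/2}ds$ is Lipschitz and at least $c/(1+b^2)$. So $\varphi/\mu$ and its local Lipschitz constant grow at most polynomially.

Next, (H4) with $\theta=\rho_0^\varepsilon$ gives $|h_k(b)|\le C\rho_0^{-\varepsilon k/2}e^{\kappa'b^2}$, where $\kappa'=\theta/(2+2\theta)<1/4$. Using $|a_k|\le1$ and (H2), the $k$-th summand and its partial derivatives are bounded by

$$Ck\rho^{k-1}\rho_0^{-\varepsilon k/2}e^{\kappa'b^2}\ \le\ C\rho^{(1-\varepsilon)(n-1)}\,k\rho_0^{\varepsilon k/2}\,e^{\kappa'b^2}.$$

This is summable in $k$. Choosing $\kappa\in(\kappa',1/4)$ absorbs the polynomial factors and shifts of $b$ by at most $1$. Thus the numbers $\lambda_j=\lambda(u^\top v_j,b_j)$ satisfy the hypotheses of Lemma 3 with $\Lambda=C\rho^{(1-\varepsilon)(n-1)}$.

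Since $\mathbb ER_n=0$, the lemma bounds $|\langle R_n,F\rangle|$ for every $F\in\mathcal Y$. Using $m=\rho^{-L}$, we obtain

$$\|\Pi_{\mathcal Y}R_n\|\le C\rho^{(1-\varepsilon)(n-1)-(1+\varepsilon)L},$$

where $C$ depends only on $\varepsilon$ and $\rho_0$. Take $n=\lceil(1+2\varepsilon)L/(1-\varepsilon)\rceil+n_0$ with $n_0\ge2$. The exponent is then at least $\varepsilon L+(n_0-1)/2\ge\varepsilon n/4$, so

$$\|\Pi_{\mathcal Y}R_n\|\le C\rho_0^{\varepsilon n/4}.\tag{6}$$

Finally, $\|z\|\le1$ gives

$$\sqrt{\delta\,T(n)}\ \ge\ \langle e,R_n\rangle\ \ge\ T(n)-\|\Pi_{\mathcal Y}R_n\| .$$

For a large enough constant $n_0$, Lemma 1 shows that the right side of (6) is at most $T(n)/2$ for every $L$. Then $D\le4a_1^2/T(n)\le C\sqrt{1+L}$. As $L\to\infty$, the right side of (6) is $o(T(n))$, so $D\le(1+o(1))\pi\varphi(\tau)\sqrt n$. Let $\varepsilon\to0$.

**Lower bound.** We always have $\delta\le T(1)$, which settles bounded $L$. For large $L$, put

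$$n=\lfloor(1-\varepsilon)L/2\rfloor,\qquad f=\sum_{1\le k<n}a_k\rho^{-k}h_k .$$

Draw $b$ from the standard Cauchy law. Independently, draw $w\in u^\perp$ with independent uniform coordinates $\pm(d-1)^{-1/2}$ in an orthonormal basis of $u^\perp$. Let $v=\rho u+\bar\rho w$, and define the random function

$$\Psi(x)=\pi(1+b^2)f'(b)\,\big(\mathbf 1\{v^\top x>b\}-\Pr(G>b)\big).$$

Its average over $b$ is $f(v^\top x)-\mathbb Ef(G)=f(v^\top x)$. Since $\Pr(G>b)\Pr(G\le b)\le e^{-b^2/2}$, (H2) gives

$$\mathbb E_{b,w}\|\Psi\|^2\le C\,\mathbb E\big[(1+G^2)f'(G)^2\big]\le Cn^2\rho^{-2n}.$$

For $1\le k<n$, the $k$-th component of $\mathbb E_{b,w}\Psi$ is $a_k\,\mathbb E(u+\bar\rho w/\rho)^{\otimes k}$. Let $w'$ be an independent copy of $w$. The squared distance of this component from $a_ku^{\otimes k}$ is $a_k^2$ times

$$\mathbb E\Big(1+\frac{\bar\rho^2}{\rho^2}w^\top w'\Big)^k-1\ \le\ \mathbb E\cosh\Big(\frac{n\,w^\top w'}{\rho^2}\Big)-1\ \le\ e^{n^2/(2\rho^4(d-1))}-1\ \le\ \frac1n .$$

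Here we used the symmetry of $w^\top w'$ and $d-1\ge n^3/\rho^4$.

Let $F$ be the average of $m$ independent copies of $\Psi$. It lies in the span of the constants and $m$ threshold tasks with overlap $\rho$, and

$$\mathbb E\|z-a_0-F\|^2\le T(n)+\frac1n+\frac{Cn^2\rho^{-2n}}m\le T(n)+\frac1n+Cn^2\rho_0^{\varepsilon L}.$$

The right side is $(1+o(1))T(n)$. Some realization of the tasks therefore has $D\ge(1-o(1))\pi\varphi(\tau)\sqrt n$. Let $\varepsilon\to0$. ∎

### A.4 Proof of theorem 3

Fix $0<\varepsilon<1/2$. For threshold tasks, choose $n$ as in (6). For general tasks, choose $n=\lceil(1+\varepsilon)m/(1-\rho^2)\rceil$. In the latter case, Theorem 1(a) applied to $g_n$ gives

$$\|\Pi_{\mathcal Y}R_n\|^2\le\Pr\big(\mathrm{Bin}(n,1-\rho^2)<m\big).$$

By (6) or Hoeffding's inequality, $\|\Pi_{\mathcal Y}R_n\|$ is exponentially small in $n$ in both cases. Define

$$\xi=\frac{R_n-\Pi_{\mathcal Y}R_n}{\langle R_n-\Pi_{\mathcal Y}R_n,\,z\rangle}.$$

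Then $\xi\perp\mathcal Y$ and $\langle\xi,z\rangle=1$. By Lemma 1, uniformly in the tasks,

$$a_1^2\|\xi\|^2\sim\pi\varphi(\tau)\sqrt n,\qquad \mathbb E|u^\top x-a_1\xi|=o(n^{1/4}).$$

We can therefore choose $\sigma=o(n^{1/4})$ with $\mathbb E|u^\top x-a_1\xi|=o(\sigma)$. With $G$ independent of $(x,y,z)$, put

$$r=x-a_1\xi\,u+\sigma G\,u,\qquad r_0=(I-uu^\top)x+\sigma G\,u .$$

The eraser $r$ is admissible. Its relative distortion is $a_1^2\|\xi\|^2+\sigma^2\sim\pi\varphi(\tau)\sqrt n$.

Given $(x,y,z)$, the vectors $r$ and $r_0$ are Gaussian on the same line. They have variance $\sigma^2$, and their means are $|u^\top x-a_1\xi|$ apart. The total variation distance between $(r,y,z)$ and $(r_0,y,z)$ is thus at most $\mathbb E|u^\top x-a_1\xi|/\sigma=o(1)$. Since $r_0$ is independent of $z$, and both classes of $z$ have fixed positive probability, the first property follows. Letting $\varepsilon\to0$ sufficiently slowly with $m$ gives the second. ∎
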